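# MEETING AT A SWITCH: A SHORT PROOF OF EXACT REPRESENTATION ON EXPANDER MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that one three-regular expander mask of width $n$, used in every layer, exactly represents all ReLU networks of width $n/2$ with fan-in and fan-out two, at a cost of $O(\log^2 n)$ layers per layer. Its proof imports the permutation-routing theorem of Alon, Chung and Graham and adapts it to the mask with an exchange gadget. Are these tools needed? We prove the full theorem, for the same mask, with neither. We keep one copy of each activation on each side of the underlying bipartite graph, and walk the two arguments of each neuron to the ends of an edge. A greedy choice of walks suffices. Given the graph from which the mask is defined, the proof is self-contained and deterministic. As a separate extension, replacing the greedy choice by a theorem of Haxell lowers the overhead to the optimal order $\log n$.

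## 1 INTRODUCTION

A sparse mask fixes the permitted connections of a network before the target is known. To simulate another network on such a mask, one must bring together values that are stored far apart, and do so for many values at once. The paper *Expanders meet expressivity* [2] shows that this is possible on a three-regular mask with a width-independent spectral gap. Its approximation and pruning theorems build on this result, Theorem 3.1 of [2].

The difficult step is to avoid congestion. In [2] it is delegated to a general theorem on routing by matchings [1]. Can the mask be analysed directly instead? **It can:** the only property needed for routing is that a vertex set of the underlying graph, until it fills half of its side, grows by a factor $8/7$ at each step.

### 1.1 Main results

- **An elementary proof of exact representation.** We prove every assertion of [2, Theorem 3.1] for the mask of that paper, with an explicit overhead (Theorem 3.1). We assume no lemma of [2] and no routing theorem. The one external input is the existence of the Ramanujan graph that appears in the definition of the mask.
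- **Logarithmic overhead on the same mask.** One further citation improves $O(\log^2 n)$ to $O(\log n)$, which is optimal (Theorem 3.4). Logarithmic routing at degree three is listed as open in [2]. The proof of Theorem 3.1 does not depend on this extension.

### 1.2 Relation to earlier work

The closest work is [2], from which we take the model, the mask and the statement. Its proof passes to an undirected graph on the neurons, bounds the spectrum of that graph, adds loops, and invokes the routing bound of Alon, Chung and Graham [1], which is proved with random walks. Each matching round is then implemented by 29 masked layers, built from a seven-layer exchange of neighbouring values. We dispense with this whole chain. Our values move only by rotating clusters and crossing edges, which the mask permits directly. Our estimate of the spectral gap is a condensed form of the calculation in [2], and we claim no new idea there.

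Nenadov [10] gives a short proof of an $O(\log n)$ routing bound, using the local lemma and the nonblocking networks of [6]. It assumes that the nontrivial eigenvalues are below $1/72$ of the degree in absolute value, which fails here. Applying it would require a further reduction, such as passing to a graph power.

Our ingredients have known sources. The repeated halving in Lemma A.2, and its use to connect one pair out of many, follow Bucić and Montgomery [5, Proposition 8]. We adapt that argument to obstacles that change with time, and spend only a constant number of steps per halving. Lemma A.1 is Tanner's bound [11]. Moving values together, acting on them and reversing the moves is standard in routing [1, 10] and in quantum circuit compilation [12]. Splitting a layer into two matchings is the degree-two case of König's edge-colouring theorem, familiar from Beneš networks [3]. Theorems of Haxell's type are used to find disjoint paths in expanders in [4, 5].

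**Organisation.** Section 2 fixes the model. Section 3 states the results and outlines the argument, and Section 4 discusses its scope. Appendix A contains the complete proof of Theorem 3.1, and Appendix B the extension.

## 2 Networks and masks

**Network model.** We use the conventions of [2]. A network with $L$ hidden layers of width $n$ is given by

$$h^{(0)}=x,\qquad h^{(i)}=\mathrm{ReLU}(W_ih^{(i-1)}+b_i)\quad(1\le i\le L),\qquad F(x)=a^\top h^{(L)}+c.$$

Its first layer writes the coordinates of $x\in[0,1]^d$ into prescribed neurons and zero into the others. The vector $a$ is supported on two prescribed neurons.

**Masks.** The network lies *on the mask* $A\in\{0,1\}^{n\times n}$ if $W_2,\dots,W_L$ vanish wherever $A$ does. A mask is *three-regular* if all its row and column sums are three. The number $P$ of permitted weights and biases is then at most $4nL+3$, since each hidden neuron has at most four and the output has three. Also, the second singular value $\sigma_2(\frac13A)$ is the norm of $\frac13A$ on $\mathbf 1^\perp$. Norms are Euclidean and logarithms are base two.

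**Definition 2.1 (Bounded fan-in network).** Such a network of depth $T$ computes

$$z^{(0)}=(x,0,\dots,0),\qquad z^{(r)}=\mathrm{ReLU}(B_rz^{(r-1)}+\beta_r)\quad(1\le r\le T),$$

where no row or column of $B_r$ has more than two permitted entries. It returns an affine function of at most two coordinates of $z^{(T)}$.

## 3 Exact representation by meeting at switches

We begin with the theorem, and then describe the mask and the two propositions behind it.

**Theorem 3.1 (Exact representation; [2, Theorem 3.1]).** *Let $n\ge32$ be a power of two and put $S_n=(224\log n)^2$. The three-regular mask $A_n$ defined below has $\sigma_2(\frac13A_n)\le\sqrt{295/297}$. Any bounded fan-in network of depth $T$, width at most $n/2$ and input dimension $d\le n/2$ agrees on $[0,1]^d$ with a network on $A_n$ having*

$$L=1+(T+1)S_n,\qquad P\le4nL+3.$$

*Each parameter of the new network is $0$, $1$ or a parameter of the original one. Hence a bound $M$ on parameter magnitudes becomes $\max\{1,M\}$, and dyadic precision is unchanged.*

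**The mask.** Put $k=n/8$. Let $G$ be a simple connected four-regular bipartite graph with $k$ vertices on each side, called *left* and *right*, whose adjacency matrix $U$ satisfies

$$|\lambda|\le2\sqrt3\quad\text{for every eigenvalue }\lambda\text{ other than the simple eigenvalues }\pm4.\tag{3.1}$$

Such a graph exists for each power of two $k\ge4$, by repeated 2-lifts of $K_{4,4}$ [9, Theorem 5.5 and its proof].

There is one neuron at each end of each edge of $G$. The four neurons at a vertex form its *cluster*, and the two neurons of an edge form its *switch*. Let the permutation $C$ act as a four-cycle on every cluster, and let $R$ exchange the neurons of every switch. Then

$$A_n=I+C+R$$

is binary and three-regular, because $u$, $Cu$ and $Ru$ are distinct for each neuron $u$.

In [2], the four-cycles are chosen using an Euler orientation, and the inputs are placed at tails of edges. Our proof allows any four-cycles and any input neurons lying in distinct switches. The output neurons are not specified in [2], and we fix two left neurons $p,q$.

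**Proposition 3.2 (Spectral gap).** $\sigma_2(\frac13A_n)^2\le\frac{223}{225}<\frac{295}{297}$.

**How the argument works.** By a *pair* we always mean one left neuron and one right neuron, which need not be adjacent. A *paired layer* takes a family of disjoint pairs, applies a map $y\mapsto\mathrm{ReLU}(Wy+b)$ with $W\in\mathbb R^{2\times2}$ to each pair, and leaves all other values unchanged. Different pairs may use different maps.

If both sides hold a copy of $z^{(r-1)}$, then one paired layer leaves a copy of $z^{(r)}$ on both sides. The theorem therefore reduces to the following statement.

**Proposition 3.3 (Paired layers on the mask).** *On nonnegative inputs, every paired layer is computed by fewer than $(224\log n)^2$ layers on $A_n$, using only its own parameters and the values $0$ and $1$.*

To prove it, we let the two values of a pair walk in $G$ until they face each other across a switch. They cross an edge at every step, so they stay on opposite sides and never obstruct each other. Among any $m$ pairs, a greedy choice finds collision-free walks of length $O(\log n)$ for more than $m/224$. Thus $O(\log n)$ batches serve all pairs.

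**Fewer batches.** A more careful selection among the same walks needs only a constant number of batches.

**Theorem 3.4 (Logarithmic overhead).** *Theorem 3.1 also holds with $S_n=2\cdot224^2\log n$. It cannot hold with $S_n<\frac12\log_3(n/4)$.*

## 4 Discussion

The representation theorem follows from neighbourhood growth in $G$ and the availability of a switch on every edge. The walks depend on the permitted connections of the simulated network and not on its weights, so the routing is target-independent in the same sense as in [2].

**Limitations.** We have not tried to make the constants small. Like [2], we take the existence of $G$ from [9]. The Ramanujan bound only determines the numerical values, and any fixed bound below $4$ in (3.1) gives the same argument with other constants. Theorem 3.4 relies on Haxell's theorem, which we quote without proof.

**Open questions.** Can the overhead on this mask be brought close to the $2\log n-1$ layers of a Beneš network? Does a similar argument apply to random three-regular masks, which have almost no switches?

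## AI USE STATEMENT

This paper, including its proofs, was written by a language model.

## REPRODUCIBILITY STATEMENT

The proofs appear in Appendices A and B, and none relies on a computation. The two quoted results are stated at (3.1) and in Theorem B.1.

## A PROOF OF EXACT REPRESENTATION

We draw two consequences from (3.1), find the walks, run them on the mask, and then assemble the network.

### A.1 Spectral gap and neighbourhood growth

*Proof of Proposition 3.2.* For $x\perp\mathbf 1$, put $a=\|x-Cx\|$ and $b=\|x-Rx\|$. Write $x=y+w$, where $y$ is constant on each cluster and $w$ sums to zero on each cluster. On vectors of the second kind $C$ has eigenvalues $-1,\pm i$, so $\|w\|\le a/\sqrt2$.

Let $u\perp\mathbf 1$ list the cluster values of $y$. Then $y^\top Ry=u^\top Uu\le2\sqrt3\|u\|^2=\frac{\sqrt3}2\|y\|^2$, so $\|y-Ry\|^2\ge(2-\sqrt3)\|y\|^2\ge\frac14\|y\|^2$. It follows that

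$$\|y\|\le2\|y-Ry\|\le2(b+2\|w\|)\le2b+2\sqrt2\,a.$$

By Cauchy–Schwarz, $\|x\|^2=\|y\|^2+\|w\|^2\le(12+\frac12)(a^2+b^2)$. Expanding the square now gives

$$\|A_nx\|^2=9\|x\|^2-a^2-b^2-\|Cx-Rx\|^2\le\left(9-\tfrac2{25}\right)\|x\|^2.\qquad\square$$

Write $N(X)$ for the set of neighbours in $G$ of a vertex set $X$.

**Lemma A.1 (Growth).** *If $X$ lies in one side of $G$, then $|N(X)|\ge\frac87\min\{|X|,k/2\}$.*

*Proof.* Passing to a subset, we may assume $0<|X|\le k/2$. The projection of $\mathbf 1_X$ onto the eigenvectors for $\pm4$ has squared norm $|X|^2/k$, so (3.1) gives

$$\|U\mathbf 1_X\|^2\le12|X|+4|X|^2/k\le14|X|.$$

The vector $U\mathbf 1_X$ is supported on $N(X)$ and has sum $4|X|$. Hence $16|X|^2\le14|X|\,|N(X)|$ by Cauchy–Schwarz. □

### A.2 Walks that avoid moving obstacles

Put $\ell=28\log k$. A *walk* is a sequence $v_0,\dots,v_\ell$ of vertices of $G$ in which consecutive vertices are adjacent.

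**Lemma A.2 (Few vertices are trapped).** *Let $0<s\le k/4$ be real, and let each of $F_0,\dots,F_\ell$ contain at most $s/14$ vertices of each side. Call $v$ trapped if the walks from $v$ with $v_t\notin F_t$ for all $t$ have at most $k/2$ distinct endpoints. Then each side has fewer than $2s$ trapped vertices.*

*Proof.* For a subset $S$ of one side, the vertices reachable from $S$ at each time are given by

$$X_0(S)=S\setminus F_0,\qquad X_{t+1}(S)=N(X_t(S))\setminus F_{t+1}.$$

These sets satisfy $X_t(S\cup S')=X_t(S)\cup X_t(S')$. If $|X_t(S)|\ge s$, Lemma A.1 yields

$$|X_{t+1}(S)|\ge\tfrac87\min\{|X_t(S)|,k/2\}-\tfrac s{14}\ge\tfrac{15}{14}\min\{|X_t(S)|,k/2\}\ge s.$$

Since $(15/14)^{14}>2$, iteration shows that

$$|X_t(S)|\ge s\quad\Longrightarrow\quad|X_{t+14}(S)|>\min\{2|X_t(S)|,k/2\}\ge2s.\tag{A.1}$$

Suppose $S$ consists of at least $2s$ trapped vertices, so that $|X_0(S)|\ge s$. After 14 steps $S$ reaches at least $2s$ vertices. Split $S$ into two parts as evenly as possible. One part reaches at least $s$ vertices at that time. Replace $S$ by this part, advance another 14 steps using (A.1), and repeat.

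Initially $|S|\le k$, and $k$ is a power of two. After $\log k$ halvings we are therefore left with a single trapped vertex $v$ for which $|X_{\ell/2}(\{v\})|\ge s$. This set is nonempty, so $\log k$ further applications of (A.1) give $|X_\ell(\{v\})|>k/2$, a contradiction. □

A *route* for a pair consists of two walks $(v_t)$ and $(w_t)$, starting at the vertices of its two neurons, with $v_\ell$ adjacent to $w_\ell$. At time $t$ it *occupies* $v_t$ and $w_t$, one vertex on each side. Two routes *collide* if they occupy the same vertex at the same time.

**Lemma A.3 (Room for one more route).** *Given $m\ge1$ disjoint pairs and any collection of at most $m/224$ routes, one of the pairs has a route that collides with none in the collection.*

*Proof.* Apply Lemma A.2 with $F_t$ the set occupied by the collection at time $t$, and with $s=m/16$. Here $s\le k/4$ because $m\le n/2=4k$. Fewer than $4s$ vertices are trapped, and they carry fewer than $16s=m$ neurons. So some pair has neither of its vertices trapped.

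The obstacle-avoiding walks from these two vertices end in two sets on opposite sides, each of size greater than $k/2$. Each set is incident to more than half of the $4k$ edges, so some edge joins them. The walks to its two ends form the required route. □

### A.3 Running the walks on the mask

*Proof of Proposition 3.3.* Call a set of pairs a *batch* if they have pairwise non-colliding routes.

*Forming the batches.* When $m$ pairs remain, use Lemma A.3 to add routes one at a time until there are more than $m/224$. They belong to different pairs, since two routes of one pair collide at time zero. Remove this batch and repeat. As $\frac n2(1-\frac1{224})^{224\log n}<1$, at most $224\log n$ batches exhaust the pairs.

*Executing a batch.* ReLU fixes nonnegative values, so weights in $\{0,1\}$ and zero biases give two kinds of move. One layer applies $R$. Three layers rotate each cluster by an amount of our choice, each layer using either $C$ or $I$ on that cluster. The inverse of a move is a move of the same kind.

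Mark the values held by the pairs of the batch. Suppose each marked value is at the vertex that its walk visits at time $t$, as is the case for $t=0$. These vertices are distinct, so no cluster holds two marked values. Rotate each marked value onto the next edge of its walk and apply $R$. This advances all walks by one step in four layers. After $\ell$ steps, one more rotation puts the two values of each pair on the switch of their edge $v_\ell w_\ell$.

The mask permits all four connections within a switch. One layer can therefore apply the maps of all pairs in the batch, while every other neuron keeps its value. Now undo the moves in reverse order. The results arrive at the neurons of their pairs, and all unmarked values return to their places.

A batch takes $2(4\ell+3)+1=224\log k+7<224\log n$ layers. Since the pairs are disjoint, executing the batches in turn computes the paired layer. □

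### A.4 Proof of the representation theorem

*Proof of Theorem 3.1.* The spectral bound is Proposition 3.2. Pad the given network with zeros to width $n/2$. Say that a layer *stores* $z\in\mathbb R^{n/2}$ if its left neurons hold the coordinates of $z$ in some fixed order, and its right neurons do too, possibly in another order. The inputs lie in distinct switches, so after the input layer, one layer with weight matrix $I+R$ stores $z^{(0)}$.

The permitted entries of $B_r$ form a bipartite graph of maximum degree two, that is, a disjoint union of paths and even cycles. Colour its edges alternately to obtain two matchings, and complete each to a permutation using zero coefficients. This gives permutations $\pi,\pi'$ such that

$$z^{(r)}_j=\mathrm{ReLU}\big(\theta_jz^{(r-1)}_{\pi(j)}+\theta'_jz^{(r-1)}_{\pi'(j)}+\beta_{r,j}\big),\tag{A.2}$$

where each $\theta_j,\theta'_j$ is zero or an entry of $B_r$. If $z^{(r-1)}$ is stored, pair the left copy of coordinate $\pi(j)$ with the right copy of coordinate $\pi'(j)$, and let both neurons compute (A.2). The pairs are disjoint, so this is a paired layer, and it stores $z^{(r)}$.

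Let the output read coordinates $i\ne j$ of $z^{(T)}$, with zero weights if it needs fewer. A last paired layer copies their right copies into the left neurons $p$ and $q$, where we apply the original output weights and bias.

We have used two initial layers and $T+1$ paired layers. By Proposition 3.3 the depth is at most

$$2+(T+1)(S_n-1)\le1+(T+1)S_n,$$

and identity layers make it equal to the right-hand side. Every parameter is $0$, $1$ or a parameter of the given network, and the bound on $P$ was noted in Section 2. □

## B LOGARITHMIC OVERHEAD

Only the formation of the batches changes. We use the following result.

**Theorem B.1 (Haxell [8]; see [7, Theorem 2]).** *Let the vertices of a finite graph be partitioned into independent sets $V_1,\dots,V_J$. Suppose that for every nonempty $K\subseteq\{1,\dots,J\}$ and every set $D$ of at most $2(|K|-1)$ vertices, some vertex of $\bigcup_{j\in K}V_j$ has no neighbour in $D$. Then some independent set contains one vertex from each $V_j$.*

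*Proof of Theorem 3.4.* Number the pairs of a paired layer. Let $V_j$ consist of the triples $(j,Q,c)$, where $Q$ is a route for pair $j$ and $c$ is one of 448 colours. Join triples from different classes when their colours agree and their routes collide.

Take $K$ and $D$ as in Theorem B.1. Some colour occurs at most $2|K|/448=|K|/224$ times in $D$. By Lemma A.3, a pair in $K$ has a route that collides with none of the routes of that colour in $D$. Giving it that colour produces a triple with no neighbour in $D$.

Theorem B.1 thus assigns a route and a colour to every pair so that each colour class is a batch. By Appendix A.3, a paired layer takes fewer than $448\cdot224\log n$ layers on $A_n$. Appendix A.4 applies unchanged with this value of $S_n$.

The lower bound is the receptive-field count of [2, Appendix I]. Take $d=n/2$ and $T=1$, so that $L=1+2S_n$. Every function $x\mapsto x_i$ must be representable, so all $n/2$ input neurons must have a path to $p$ or $q$. At most $2\cdot3^{2S_n}$ neurons of the first layer have such a path. Hence $S_n\ge\frac12\log_3(n/4)$. □
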